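# Deterministic Sparse Fourier Transform for Continuous Signals by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Fourier transform recovers the $k$ tones of a signal from a few noisy samples. Li, Song & Xie (2025) gave a deterministic sublinear-time algorithm for continuous signals whose frequencies lie on a grid of spacing $\eta$ in $[-F,F]$. We give a short, self-contained proof of their main theorem, with one necessary correction. The printed error bound multiplies the noise by $(\log k)/k$. We show that this is impossible, and prove the bound with a constant in its place. Our algorithm decodes one frequency from each hash bucket, averages the resulting vectors, and keeps the $k$ largest entries. It needs no flat filter, median, residual iteration or signal-to-noise assumption. It takes $O(k^2\log^2(F/\eta))$ samples and $O(k^2\log k\log^2(F/\eta))$ time, saving a logarithmic factor in each bound.

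## 1. Introduction

The fast Fourier transform (FFT) of Cooley & Tukey (1965) computes $n$ Fourier coefficients in $O(n\log n)$ time. When only $k\ll n$ of them matter, sublinear time is possible. Randomized algorithms achieve it for discrete signals (Gilbert et al., 2002; 2005; Hassanieh et al., 2012; Cheraghchi & Lyu, 2026) and for continuous signals (Price & Song, 2015).

Deterministic algorithms must succeed on every signal. They include the number-theoretic methods of Iwen (2013) and Merhi et al. (2019), and the de-randomized hashing method of Li & Nakos (2020). Li, Song & Xie (2025) adapted the last of these to continuous signals with bounded noise. This paper simplifies the proof of their result.

### 1.1. Problem Formulation

We use the model of Li, Song & Xie (2025). To keep logarithms positive, we take $k\ge2$ and $F/\eta\ge 2$, enlarging $k$ or $F$ if necessary.

**Definition 1.1** (Noisy on-grid signal). *Let $\mathcal F:=\eta\mathbb Z\cap[-F,F]$ and $k\le|\mathcal F|$. Let $v\in\mathbb C^{\mathcal F}$ have at most $k$ nonzero entries. The algorithm may sample*
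$$x(t):=\sum_{f\in\mathcal F}v_f\exp(2\pi\mathbf i ft)+g(t),\qquad t\in[0,T].$$

**Definition 1.2** ($(C,\xi)$-noise). *Let $C,\xi>0$. The function $g$ is a $(C,\xi)$-noise if*
$$\|g\|_\infty:=\sup_{t\in[0,T]}|g(t)|\ \le\ \mathcal E:=\Big(\frac CT\int_0^T|g(t)|^2\,\mathrm dt+\xi\Big)^{1/2}.$$

### 1.2. Our Result

Theorem 3.12 of Li, Song & Xie (2025) assumes a $(C,\xi)$-noise, a duration $T\ge\widetilde\Omega(1/\eta)$ and a polynomial signal-to-noise ratio. It asserts that a deterministic algorithm finds an $O(k)$-sparse $\widehat z$ with
$$\|\widehat z-v\|_\infty=O(\mathcal N),\qquad \mathcal N:=\frac{\|v\|_1}{k}+\frac{\log k}{k}\,\mathcal E,\tag{1}$$
using $O(k^2\log k\log^2(F/\eta))$ samples and $O(k^2\log k\log^3(F/\eta))$ time.

**As printed, (1) is false.** Noise of size $1$ can erase a tone of size $1$, so the coefficient of $\mathcal E$ cannot tend to zero with $k$. Proposition A.1 gives a counterexample that meets every hypothesis. We prove the theorem with a constant coefficient, which is the best possible order.

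**Theorem 1.3** (Main result, informal version of Theorem 3.4). *For $T\ge1/\eta$, a deterministic algorithm finds a $k$-sparse $\widehat z$ with*
$$\|\widehat z-v\|_\infty\le\frac{\|v\|_1}{k}+10\,\mathcal E$$
*from $O(k^2\log^2(F/\eta))$ samples, in $O(k^2\log k\log^2(F/\eta))$ time.*

Nothing else in the statement is weakened. Moreover, with one extra line, the algorithm attains (1) itself for all values of $\|v\|_1$ and $\mathcal E$ at which any algorithm can guarantee it (Corollary A.2).

As in Li, Song & Xie (2025, Section 3.2.1 and Definition A.6), the hash functions are computed in advance, independently of the signal, in $\mathrm{poly}(F/\eta)$ time. This preprocessing is not part of the recovery time.

## 2. Preliminaries

Section 2.1 fixes notation and rescales the signal. Section 2.2 defines the hash and filter functions. Section 2.3 defines the measurements.

### 2.1. Notations

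Write $\mathrm e(\theta):=\exp(2\pi\mathbf i\theta)$, and let $|\theta|_\circ$ be the distance from $\theta$ to the nearest integer. Arithmetic operations, comparisons and evaluations of $\mathrm e(\cdot)$ have unit cost. Sparse vectors are stored as lists of index–value pairs.

Let $M:=\lfloor F/\eta\rfloor$. We use three parameters:

- $n=2^\ell$, the least power of two with $n\ge 2M+1$;
- $B$, the number of buckets, which is the least power of two with $B\ge90k$;
- $d:=B\ell$, the number of hash functions.

Assume $T\ge1/\eta$. Put $y(t):=\mathrm e(Mt)\,x(t/\eta)$ for $t\in[0,1)$, and extend $y$ with period $1$. Relabel the frequency $(f-M)\eta$ by the integer $f$, and pad $v$ with zeros to length $n$. Each value of $y$ costs one sample of $x$, and
$$\Big|y(t)-\sum_{f=0}^{n-1}v_f\,\mathrm e(ft)\Big|\le\|g\|_\infty\qquad\text{for all }t\in\mathbb R.\tag{2}$$
Until the end of Section 3, frequencies are elements of $\{0,\dots,n-1\}$.

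### 2.2. Hash and Filter Functions

**Definition 2.1** (Hash function). *For $\sigma\in\mathbb R$, let $h_\sigma(f):=\operatorname{round}(B\sigma f)\bmod B$, with halves rounded up. Thus $|\sigma f-h_\sigma(f)/B|_\circ\le\frac1{2B}$.*

**Definition 2.2** (Fejér filter and its envelope). *Let $w_a:=(B-|a|)/B^2$ for $|a|<B$. These weights are positive and sum to $1$. Define*
$$K(\theta):=\sum_{|a|<B}w_a\,\mathrm e(a\theta)=\Big|\frac1B\sum_{a=0}^{B-1}\mathrm e(a\theta)\Big|^2,\qquad W(\theta):=\frac1{\max\{1,\,B|\theta|_\circ\}^2}.$$

**Fact 2.3.** *If $|\delta|_\circ\le\frac1{2B}$, then $K(\delta)\ge\frac25$, and $0\le K(\theta+\delta)\le W(\theta)$ for every $\theta$.*

*Proof.* At integers $K=1$, and elsewhere $K(\theta)=\big(\frac{\sin\pi B\theta}{B\sin\pi\theta}\big)^2$. The inequalities $2|\theta|_\circ\le|\sin\pi\theta|\le\pi|\theta|_\circ$ give $K(\delta)\ge4/\pi^2>2/5$, since $|B\delta|_\circ=B|\delta|_\circ$.

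If $|\theta|_\circ\le1/B$, then $K(\theta+\delta)\le1=W(\theta)$. Otherwise $|\theta+\delta|_\circ\ge|\theta|_\circ/2$, so $K(\theta+\delta)\le(2B|\theta+\delta|_\circ)^{-2}\le W(\theta)$. $\square$

### 2.3. Measurement

**Definition 2.4** (Measurement). *Let $Q:=\{0\}\cup\{2^{-j}:1\le j\le\ell\}$. For a bucket $b\in\{0,\dots,B-1\}$ and a shift $\tau\in Q$, let*
$$u_{\sigma,b}(\tau):=\sum_{|a|<B}w_a\,y(\tau+a\sigma)\,\mathrm e(-ab/B).$$

For fixed $\sigma$ and $\tau$, these $B$ numbers depend on $2B-1$ samples. To compute them, add the terms $w_a\,y(\tau+a\sigma)$ with equal $a\bmod B$ and apply one FFT of length $B$. Since the weights are positive and sum to $1$, (2) gives
$$\Big|u_{\sigma,b}(\tau)-\sum_fv_f\,K(\sigma f-b/B)\,\mathrm e(f\tau)\Big|\le\|g\|_\infty.\tag{3}$$

## 3. Technical Overview

Section 3.1 describes the earlier proofs and what we take from them. Section 3.2 contains our complete proof.

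### 3.1. Summary of previous works

Iwen (2013) hashes frequencies modulo pairwise coprime integers, locates them by Chinese remaindering, and estimates their coefficients by medians. Merhi et al. (2019, Lemma 4 of the arXiv version) show that this method tolerates bounded noise. It needs no search for hash functions, but its $O(k^2\log^4n/\log k)$ samples exceed the budget here.

The closest work is Li & Nakos (2020), whose proof Li, Song & Xie (2025) follow. It starts from a flat filter and de-randomizes a two-parameter hash family, with one constraint for each pair of frequencies. Markov's inequality then shows that each frequency sees little interference under most hash functions. Heavy frequencies are located by intersecting arcs and estimated by medians. An outer loop subtracts the estimates and repeats with a smaller threshold.

**What is simplified.** These arguments separate good hash functions from bad ones, and heavy frequencies from light ones. We instead prove one error bound that is linear in the interference and holds for every hash function and every frequency, *even when decoding fails* (Lemma 3.3). Such a bound can simply be averaged. It requires no threshold, so there is no schedule of thresholds to iterate over.

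In addition, the envelope $W$ makes interference depend only on the difference of two frequencies. De-randomization therefore needs one parameter and $n-1$ constraints.

Li & Nakos (2020) use their outer loop to obtain a finer bound, in terms of the $\ell_1$ norm of the tail of a discrete spectrum. Statement (1) involves the full norm $\|v\|_1$, and we do not claim the tail bound.

**What is borrowed.** Dilating the spectrum, filtering it and locating a frequency bit by bit go back to Gilbert et al. (2002; 2005). Powers of the Dirichlet kernel serve as filters in Indyk & Kapralov (2014). The pattern of $O(k\log n)$ greedily chosen hash functions with dyadic shifts is from Li & Nakos (2020). Lemma 3.1 is an instance of the pessimistic estimators of Raghavan (1988).

Averaging bucket contents is a known way to estimate a *given* coordinate (Ganguly & Majumder, 2007; Nelson et al., 2014). Here we average after decoding, so the same step also finds the coordinates.

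### 3.2. Our techniques

Section 3.2.1 chooses the hash functions. Section 3.2.2 decodes one bucket, and Section 3.2.3 analyzes one hash function. Section 3.2.4 takes the average.

#### 3.2.1. DE-RANDOMIZATION

**Lemma 3.1** (De-randomization). *In $O(k^2n^2\log n)$ time, one can deterministically find $\sigma_1,\dots,\sigma_d$ such that*
$$\frac1d\sum_{r=1}^dW(\sigma_rm)\le\frac9B\qquad\text{for all integers }0<|m|<n.$$

*Proof.* Since $W$ is even, it suffices to treat $0<m<n$. Let $\sigma$ be uniform on $\Sigma:=\{i/(nB):0\le i<nB\}$. Then $\sigma m\bmod1$ is uniform on the multiples of $1/q$ in $[0,1)$, where $q=nB/\gcd(m,nB)>B$. As $W$ is nonincreasing in $|\theta|_\circ$,
$$\mathbb E_\sigma[W(\sigma m)]\le\frac1q+2\int_0^\infty\frac{\mathrm d\theta}{\max\{1,B\theta\}^2}=\frac1q+\frac4B\le\frac5B.$$

For $r=1,\dots,d$ in turn, choose $\sigma_r\in\Sigma$ to minimize
$$\Phi_r:=\sum_{m=1}^{n-1}\prod_{s=1}^r\big(1+W(\sigma_sm)\big).$$
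A minimum is at most a mean, so $\Phi_r\le(1+5/B)\Phi_{r-1}$, and $\Phi_0=n-1$. Hence, for each $m$,
$$2^{\sum_rW(\sigma_rm)}\le\Phi_d\le n\exp(5d/B)\le2^{9\ell},$$
where the first step uses $2^w\le1+w$ on $[0,1]$, and the last uses $n=2^\ell$, $d=B\ell$ and $\exp(5)<2^8$. Take logarithms and divide by $d$.

If the $n-1$ products are stored, each of the $d$ choices costs $O(n|\Sigma|)=O(n^2B)$ time. $\square$

#### 3.2.2. ONE-SPARSE RECOVERY

**Algorithm 1** DECODE$(u)$, for $u:Q\to\mathbb C$

1. Set $c\leftarrow0$.
2. For $j=1,\dots,\ell$, replace $c$ by the $c'\in\{c,\ c+2^{j-1}\}$ that minimizes $|u(2^{-j})-u(0)\,\mathrm e(c'/2^j)|$. Keep $c$ in case of a tie.
3. Return $c$.

On every input, this returns some frequency in $O(\ell)$ time.

**Lemma 3.2** (One-sparse recovery). *Let $f$ be a frequency and $\alpha\in\mathbb C$. If $|u(\tau)-\alpha\,\mathrm e(f\tau)|\le\Delta$ for all $\tau\in Q$, and $|\alpha|>2\Delta$, then* DECODE$(u)=f$.

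*Proof.* Suppose that $c=f\bmod2^{j-1}$ before step $j$, as is true for $j=1$. One candidate is $c'=f\bmod2^j$. It has $\mathrm e(c'/2^j)=\mathrm e(f/2^j)$, so its score is at most $2\Delta$. The other has $\mathrm e(c'/2^j)=-\mathrm e(f/2^j)$, so its score is at least $2|\alpha|-2\Delta>2\Delta$. Thus $c=f\bmod2^j$ after step $j$. $\square$

#### 3.2.3. ONE HASH FUNCTION

Each bucket proposes one frequency. The proposal is accepted if that frequency hashes to the bucket.

**Algorithm 2** ONEHASH$(\sigma)$

1. Set $z\leftarrow0$, and compute $u_{\sigma,b}(\tau)$ for all $b$ and all $\tau\in Q$.
2. For each bucket $b$, let $c\leftarrow$ DECODE$(u_{\sigma,b})$. If $h_\sigma(c)=b$, set $z_c\leftarrow u_{\sigma,b}(0)/K(\sigma c-b/B)$.
3. Return $z$.

The key observation is that a frequency is missed only when it is small compared with its interference. In that case zero is already a good estimate.

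**Lemma 3.3** (Unconditional error bound). *For every $\sigma$ and every frequency $f$, the output $z$ of* ONEHASH$(\sigma)$ *satisfies*
$$|z_f-v_f|\le5\Delta,\qquad\text{where}\quad\Delta:=\|g\|_\infty+\sum_{f'\ne f}|v_{f'}|\,W(\sigma(f'-f)).$$

*Proof.* Let $b:=h_\sigma(f)$ and $\delta:=\sigma f-b/B$. Then $|\delta|_\circ\le\frac1{2B}$ and $\sigma f'-b/B=\sigma(f'-f)+\delta$. By Fact 2.3 and (3), we have $K(\delta)\ge2/5$ and
$$|u_{\sigma,b}(\tau)-K(\delta)v_f\,\mathrm e(f\tau)|\le\Delta\qquad\text{for all }\tau\in Q.\tag{4}$$
Only bucket $b$ can write to $z_f$, so there are two cases.

*Case 1: bucket $b$ decodes to $f$.* Then (4) at $\tau=0$ gives $|z_f-v_f|\le\Delta/K(\delta)\le\frac52\Delta$.

*Case 2: it does not.* Then $z_f=0$. By (4) and Lemma 3.2, we must have $K(\delta)|v_f|\le2\Delta$. Hence $|z_f-v_f|=|v_f|\le5\Delta$. $\square$

#### 3.2.4. SPARSE RECOVERY BY AVERAGING

**Algorithm 3** MAIN, with $\sigma_1,\dots,\sigma_d$ from Lemma 3.1

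1. Compute $\bar z\leftarrow\frac1d\sum_{r=1}^d\text{ONEHASH}(\sigma_r)$.
2. Return the vector $\widehat z$ that keeps $k$ entries of $\bar z$ of largest modulus and is zero elsewhere.

**Theorem 3.4** (Main result, formal version of Theorem 1.3). *Let $x$ be as in Definition 1.1, with $T\ge1/\eta$ and any bounded $g:[0,T]\to\mathbb C$. Algorithm 3 deterministically finds a $k$-sparse $\widehat z\in\mathbb C^{\mathcal F}$ such that*
$$|\widehat z_f-v_f|\le\frac{\|v\|_1}{k}+10\|g\|_\infty\qquad\text{for all }f\in\mathcal F.$$
*For a $(C,\xi)$-noise, this is at most $\|v\|_1/k+10\,\mathcal E$. The algorithm reads $O(k^2\log^2(F/\eta))$ samples, at times depending only on $k$, $F$ and $\eta$. It runs in $O(k^2\log k\log^2(F/\eta))$ time.*

*Proof.* **Proof of Correctness.** For every $f$,
$$|\bar z_f-v_f|\le5\|g\|_\infty+5\sum_{f'\ne f}|v_{f'}|\cdot\frac1d\sum_{r=1}^dW(\sigma_r(f'-f))\le5\|g\|_\infty+\frac{45}B\|v\|_1=:\epsilon,$$
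where the first step averages Lemma 3.3 and the second is Lemma 3.1.

Let $I$ be the set of $k$ indices that are kept. The error of $\widehat z$ is at most $\epsilon$ on $I$, and it is zero outside $I\cup\operatorname{supp}(v)$. If $f\in\operatorname{supp}(v)\setminus I$, then $I$ contains some $f'\notin\operatorname{supp}(v)$, because $v$ is $k$-sparse. Hence
$$|\widehat z_f-v_f|=|v_f|\le|\bar z_f|+\epsilon\le|\bar z_{f'}|+\epsilon\le2\epsilon.$$
Since $B\ge90k$, we have $2\epsilon\le\|v\|_1/k+10\|g\|_\infty$. Discarding the padded coordinates and undoing the relabeling gives a vector in $\mathbb C^{\mathcal F}$ with the same bound.

**Proof of Sample Complexity.** The number of samples is at most $d\,|Q|\,(2B-1)=O(k^2\ell^2)$, and $\ell=O(\log(F/\eta))$.

**Proof of Running Time.** Each call to ONEHASH performs $\ell+1$ FFTs of length $B$ and $B$ calls to DECODE. The $d$ calls therefore cost $O(d\ell B\log B)=O(k^2\ell^2\log k)$.

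They produce at most $dB$ index–value pairs. Sorting by index and adding gives $\bar z$, and sorting by modulus gives $\widehat z$. Both sorts cost $O(dB\log(dB))=O(k^2\ell^2)$, since $k\le n$. $\square$

## 4. Conclusion

Deterministic recovery of a sparse on-grid signal follows from two inequalities. The error of one hash function is at most a constant times its interference plus the noise, and greedily chosen hash functions have small average interference. Together they prove the theorem of Li, Song & Xie (2025), with its noise term corrected, using fewer samples, less time and no signal-to-noise assumption.

# Appendix

**Roadmap.** Section A.1 refutes the printed bound (1). Section A.2 recovers that bound wherever it is attainable. The proof of Theorem 3.4 uses neither section.

## A. The Noise Term

### A.1. A lower bound

**Proposition A.1.** *Let $2\le k\le|\mathcal F|$ and $V,E,T>0$. For every deterministic algorithm, there is an input with exactly $k$ tones, $\|v\|_1=V$, and a constant real $(C,\xi)$-noise with $\mathcal E=E$, on which*
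$$\|\widehat z-v\|_\infty\ge\tfrac12\min\{V,E\}.$$
*This holds even if the algorithm sees all of $x$ and knows $V$, $E$, $C$ and $\xi$.*

*Proof.* Let $A:=\frac12\min\{V,E\}$, and fix distinct nonzero $f_1,\dots,f_{k-1}\in\mathcal F$. Define two inputs by
$$v^\pm_0:=\pm A,\qquad v^\pm_{f_j}:=\frac{V-A}{k-1}\quad(1\le j<k),\qquad g^\pm(t):=\mp A,$$
with all other coefficients zero. Take $C:=1$ and $\xi:=E^2-A^2>0$. Both inputs have $\|v^\pm\|_1=V$ and $\|g^\pm\|_\infty\le\mathcal E=E$.

The noise cancels the tone at frequency $0$, so both inputs give the same observation $x$. The common output $\widehat z_0$ is at distance at least $A$ from one of $A$ and $-A$. $\square$

Now take $V=E=s$. The error is at least $s/2$, whereas $\mathcal N=s(1+\log k)/k$. The ratio of the two is unbounded as $k\to\infty$.

Li, Song & Xie (2025, Definition 3.11) define the signal-to-noise ratio, up to a constant, as
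$$R^*=\|v\|_\infty\Big/\Big(\frac C{kT}\int_0^T|g(t)|^2\,\mathrm dt+\xi\Big).$$
It has the same value $\Theta(1/s)$ for both inputs. So (1) fails at constant signal-to-noise ratio ($s=1$), and also at any prescribed polynomial ratio.

The factor $1/k$ enters their argument in Part 2 of the proof of Lemma B.5. That proof bounds each entry of the folded noise vector $u$ by $O(\mathcal E\log B/B)$. The lemma asserts the same bound for its transform $\widehat u$, each entry of which is a sum of $B=\Theta(k)$ such terms.

### A.2. The printed bound wherever it is attainable

The algorithm of Li, Song & Xie (2025) is given the noise level. In this section we likewise supply $\mathcal E$, and add one line to Algorithm 3: *if $\|\widehat z\|_\infty\le20\,\mathcal E$, return $0$ instead.*

**Corollary A.2.** *Let $T\ge1/\eta$ and let $g$ be a $(C,\xi)$-noise. The modified algorithm has the costs stated in Theorem 3.4, and its error is at most*
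$$\frac{\|v\|_1}k+30\min\{\|v\|_1,\mathcal E\}.$$
*Consequently, if some deterministic algorithm has error at most $c\,\mathcal N$ on all inputs with given positive values of $\|v\|_1$ and $\mathcal E$, then the modified algorithm has error at most $(1+60c)\,\mathcal N$ on those inputs.*

*Proof.* Write $V:=\|v\|_1$. Theorem 3.4 gives $\|\widehat z-v\|_\infty\le V/k+10\,\mathcal E$.

If $\|\widehat z\|_\infty\le20\,\mathcal E$, the error of the zero vector is $\|v\|_\infty\le\min\{V,\ V/k+30\,\mathcal E\}$, which suffices.

Otherwise $20\,\mathcal E<\|\widehat z\|_\infty\le V+V/k+10\,\mathcal E$. Hence $\mathcal E<V$, and the bound of Theorem 3.4 suffices.

For the last claim, Proposition A.1 forces $\min\{V,\mathcal E\}\le2c\,\mathcal N$, and $V/k\le\mathcal N$ by definition. $\square$
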